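\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Unimodal Bandits:\\ A Short Finite-Time Analysis of OSUB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit OSUB, the algorithm of \citet{CP14} for stochastic bandits whose means are unimodal on a graph. Their main theorem says that each neighbor of the best arm is selected at the optimal logarithmic rate, and every other suboptimal arm at most $C_3/\Delta^2$ times in expectation, where $\Delta$ is the smallest gap between a suboptimal arm and its best neighbor. We give a short proof of this theorem, for the same algorithm and all reward distributions on $[0,1]$. It consists of one lemma about a single i.i.d.\ sequence and two direct counts of rounds. The only results it quotes are the inequalities of Hoeffding and Ville. It gives $C_3=160(\gamma+1)^2$, where $\gamma$ is the maximal degree, and it replaces the $\log\log T$ remainder term by a constant.
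\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a decision maker repeatedly samples one of $K$ unknown distributions, called arms, and tries to earn nearly as much as the best arm would. The expected shortfall after $T$ rounds is the \emph{regret}. When the means are unrelated, each suboptimal arm costs a regret of order $\log T$ \citep{LR85}. For Bernoulli rewards, the KL-UCB algorithm attains the best constant \citep{GC11}.

Much can be saved when the means are unimodal on a known graph \citep{YM11}. \citet{CP14} showed that only the neighbors of the best arm then need to contribute to the logarithmic term. Their algorithm, OSUB, compares KL-UCB indices within the neighborhood of the \emph{leader}, the arm that currently looks best. The main theorem of their paper (Theorem~4.2 there and here) is a finite-time bound for OSUB. Its hard part is to limit the time during which a suboptimal arm leads.

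\medskip\noindent
{\bf Our contributions.} We prove that theorem with no change to the algorithm and no added assumption.

(a) We isolate a property of the KL-UCB index of one i.i.d.\ sequence (Lemma~\ref{lem:index}). Given this property, the analysis of OSUB is a count along each sample path. It needs no concentration at stopping times, no peeling, and no prior analysis of KL-UCB.

(b) We show that a suboptimal arm leads in at most $160(\gamma+1)/\Delta^2$ rounds in expectation, whatever the horizon. The original proof bounds this quantity by $O(\log\log T)$. That is enough for asymptotic optimality, but it does not give the horizon-free bound $C_3/\Delta^2$ in the statement. Our proof does.

\section{Related work}

The proof of \citet{CP14} separates the rounds according to their leader, and compares a suboptimal leader with its best neighbor. We keep these two ideas. That proof goes on to introduce five sets of rounds. Three are controlled by a concentration inequality at stopping times and its corollaries. A fourth is controlled by the self-normalized inequality of \citet{GC11}, which is proved by peeling. The fifth is mapped, after a case analysis, to earlier rounds in the other sets, and the multiplicity of this map is then bounded. For the rounds led by the best arm, the reader is referred to the analysis of KL-UCB. As \citet{TKVC20} point out, this reduction needs care, because arms are also sampled under other leaders. The same architecture, with its $O(\log\log T)$ bound, is still used for descendants of OSUB \citep{DG25}. We know of no other proof for OSUB itself.

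Other optimal algorithms have their own analyses. \citet{TKVC20} treat unimodal Thompson sampling. The closest in spirit to ours are those of \citet{SMM20,SMM21}, who shorten the analysis by passing to new algorithms, IMED-UB and KLUCB-UB. Like them, we bound the number of samples of the selected arm, and we use that the leader's empirical reward dominates the others. Their theorems concern exponential families with pairwise distinct means, and do not cover OSUB. Away from the best arm, the first paper obtains a bound of order $\varepsilon^{-6}\log(1/\varepsilon)$, where $\varepsilon$ is below every gap between two means. The second obtains $O(\sqrt{\log T})$ for more general families.

Several of our tools are known. Comparing an index with a level slightly below the mean, so that it falls short in boundedly many rounds on average, is how \citet[Chapter~10]{LS20} and \citet{H19} analyze KL-UCB. The random threshold in Lemma~\ref{lem:index}(i) follows the former, who use a larger exploration function. Our count of the rounds led by the best arm follows both. Mixing likelihood ratios is the method of \citet{V39} and \citet{R70}, and passing from Bernoulli to bounded rewards by convexity goes back to \citet{H63}. What we add is the short derivation of Lemma~\ref{lem:index}(i) from convexity, the comparison in Lemma~\ref{lem:index}(ii), and the resulting count of the rounds with a suboptimal leader.

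\section{Model and Objectives}

There are $K\ge2$ arms. The $s$-th selection of arm $k$ returns a reward $Y_{k,s}$ with distribution $\nu_k$ and mean $\mu_k$, and all these rewards are independent. Let $\hat\mu_{k,s}$ be the average of $Y_{k,1},\dots,Y_{k,s}$, with $\hat\mu_{k,0}=0$. In each round, an algorithm selects one arm on the basis of its past observations. We write $t_k(n)$ for the number of selections of $k$ in rounds $1,\dots,n$.

\subsection{Unimodal Structure}

The arms are the vertices of a known undirected graph $G=(V,E)$ with maximal degree $\gamma$. The set $N(k)$ consists of $k$ and its neighbors. The means are \emph{unimodal} if a single arm $k^\star$ has the largest mean $\mu^\star$, and every other arm is joined to $k^\star$ by a path along which the means strictly increase. In that case $\gamma\ge1$ and
\[
\Delta=\min_{k\ne k^\star}\ \max_{k':(k,k')\in E}(\mu_{k'}-\mu_k)>0 .
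\]

\subsection{Regret}

The regret of an algorithm is $R(T)=\sum_k(\mu^\star-\mu_k)\,\EE[t_k(T)]$. Our objective is to bound $\EE[t_k(T)]$ under OSUB for each $k\neq k^\star$. The bounds involve the Bernoulli divergence
\[
I(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
\]
with the conventions $0\log0=0$, $I(p,1)=\infty$ for $p<1$, and $1/\infty=0$.

\section{Stationary environments}

We first recall the lower bound that OSUB is designed to match. We then describe the algorithm and state the main theorem. The proofs are in the appendix.

\subsection{Lower bound on regret}

Let $\mathcal V$ be a family of reward distributions. An algorithm is \emph{uniformly good} if $R(T)=o(T^a)$ for every $a>0$ on every unimodal instance with distributions in $\mathcal V$. Let $I_k$ be the infimum of the Kullback--Leibler divergence $KL(\nu_k,\nu)$ over the $\nu\in\mathcal V$ with mean larger than $\mu^\star$. For Bernoulli rewards, $I_k=I(\mu_k,\mu^\star)$.

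\begin{theorem}[\citealp{CP14}]\label{th:lower}
On every such instance, a uniformly good algorithm satisfies
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{k:(k,k^\star)\in E}\frac{\mu^\star-\mu_k}{I_k}.
\]
\end{theorem}

The original statement also admits mean $\mu^\star$ in the infimum, while its proof uses larger means, as we do. Appendix~\ref{app:lower} recalls the standard argument, for which we claim no novelty. Nothing below depends on it.

\subsection{The OSUB Algorithm}

From now on the rewards lie in $[0,1]$. Fix $c\ge0$ (the original has $c>0$). For integers $l\ge3$ and $s\ge0$, set
\[
f(l)=\log l+c\log\log l,\qquad F(p,s,l)=\sup\{q\in[p,1]: sI(p,q)\le f(l)\},
\]
with $F(p,s,l)=1$ if $s=0$ or $p=1$. In all other cases, $F(p,s,l)$ is the unique $q\in(p,1)$ with $sI(p,q)=f(l)$.

In round $n$, the \emph{count} of arm $k$ is $s=t_k(n-1)$, and its \emph{empirical reward} is $\hat\mu_{k,s}$. The \emph{leader} $L(n)$ is an arm with the largest empirical reward. Let $l_k(n)$ be the number of rounds among $1,\dots,n$ led by $k$. We call $l=l_{L(n)}(n)$ the \emph{clock} of round $n$. The \emph{index} of arm $k$ in that round is $F(\hat\mu_{k,s},s,l)$.

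\begin{center}
\fbox{\parbox{0.9\textwidth}{
{\bf Algorithm} OSUB. In round $n$, with clock $l$:
\begin{itemize}
\item if $\gamma+1$ divides $l-1$, select $L(n)$ (a \emph{forced} round);
\item otherwise, select an arm of $N(L(n))$ with the largest index (a \emph{free} round).
\end{itemize}}}
\end{center}

Ties may be resolved in any way. A round with clock $1$ is forced. With clock $2$, the formula for $f$ can be negative, so we allow any arm of $N(L(n))$; this covers every convention. The clock is printed as $l_k(L(n))$ in the original definition of the index. We read it as $l_{L(n)}(n)$, as do the original proof, \citet{TKVC20} and \citet{SMM20}.

\subsection{Finite-time analysis of OSUB}

\begin{theorem}\label{th:main}
Suppose that the rewards lie in $[0,1]$ and that the means are unimodal. Let $C_3=160(\gamma+1)^2$. Under OSUB, for every $k\ne k^\star$, $\epsilon>0$ and $T\ge3$,
\[
\EE[t_k(T)]\le
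\begin{cases}
(1+\epsilon)\dfrac{\log T+c\log\log T}{I(\mu_k,\mu^\star)}+A & \text{if }(k,k^\star)\in E,\\[2ex]
C_3/\Delta^2 & \text{otherwise,}
\end{cases}
\]
where $A>0$ depends only on $\epsilon$, $\mu_k$, $\mu^\star$, $\gamma$ and $\Delta$.
\end{theorem}

The statement of \citet{CP14} has $C_1\log\log T+C_2/T^{\beta(\epsilon)}$ in place of $A$, with $0<C_1<7$ and $C_2,\beta(\epsilon)>0$. It follows on taking $C_1=\beta(\epsilon)=1$ and $C_2=A\exp(e^A)$, since either $A\le\log\log T$ or $T<\exp(e^A)$. Appendix~\ref{app:const} shows that $C_2$ has to depend on the means and that $C_3$ has to depend on $\gamma$.

The idea of the proof is as follows. Suppose that a suboptimal arm leads and is not overestimated. Then \emph{all} empirical rewards are below a level $y$, which is itself below the mean of some neighbor of the leader. The next lemma says that, once the clock exceeds a threshold $\Lambda$, the index of this neighbor is at least that of a fictitious arm with empirical reward $y$ and count $S$. The arm selected in a free round must therefore have count at most $S$, and this can happen only $S+1$ times per arm.

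\begin{lemma}\label{lem:index}
Let $Y_1,Y_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $m$, and let $p_s$ be the average of the first $s$ terms, with $p_0=0$. Let $0<h\le m/3$, $x=m-2h$ and $y=m-3h$. There are random variables $\Lambda\ge h^{-2}$ and $S>0$, each with expectation at most $3/h^2$, with the following property. Almost surely, for all integers $s\ge0$ and $l>\Lambda$, the index $q=F(p_s,s,l)$ satisfies
\begin{enumerate}
\item[(i)] $q\ge x$;
\item[(ii)] $f(l)\le S\,I(y,q)$ whenever $p_s\le y$.
\end{enumerate}
\end{lemma}

The lemma holds for all counts and all clocks above $\Lambda$ at once. It therefore does not matter when, or under which leader, the samples were collected.

Summing the bounds of Theorem~\ref{th:main} over the arms, and letting first $T\to\infty$ and then $\epsilon\to0$, gives the optimality of OSUB.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, OSUB satisfies
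\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k:(k,k^\star)\in E}\frac{\mu^\star-\mu_k}{I(\mu_k,\mu^\star)} .
\]
For Bernoulli rewards, this matches Theorem~\ref{th:lower}.
\end{corollary}

\section{Conclusion}

The finite-time guarantee of OSUB follows from one property of the index of a single arm. This property also shows that each suboptimal arm leads in $O(\gamma/\Delta^2)$ rounds in expectation, and that the term $c\log\log l$ can be dropped from the index. We have not addressed the non-stationary and continuous problems that \citet{CP14} also study.

\appendix
\section*{Appendix}

Appendix~\ref{app:lower} treats the lower bound. The whole proof of Theorem~\ref{th:main} is in Appendices~\ref{app:conc} and~\ref{app:main}. Appendix~\ref{app:const} contains two examples about its constants.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

This is the usual change of measure. Let $k$ be a neighbor of $k^\star$, and replace $\nu_k$ by some $\nu\in\mathcal V$ with mean larger than $\mu^\star$. The new instance, with law $\PP'$, is unimodal: an increasing path to $k^\star$ can be stopped at $k$ if it meets $k$, and extended to $k$ otherwise. The Bretagnolle--Huber inequality and the chain rule \citep[Theorem~14.2 and Lemma~15.1]{LS20} give
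\[
\PP[t_k(T)>T/2]+\PP'[t_k(T)\le T/2]\ge\tfrac12\exp\big(-\EE[t_k(T)]\,KL(\nu_k,\nu)\big).
\]
For a uniformly good algorithm, Markov's inequality makes the left side $o(T^{a-1})$ for every $a>0$. Hence $\liminf_T\EE[t_k(T)]/\log T\ge1/KL(\nu_k,\nu)$. Optimize over $\nu$, multiply by $\mu^\star-\mu_k$, and sum over $k$. \ep

\section{Concentration inequalities and Preliminaries}\label{app:conc}

\subsection{Preliminary results}

We quote two inequalities. The first \citep{V39} says that a nonnegative supermartingale $(M_s)_{s\ge0}$ satisfies $\PP[\sup_sM_s>z]\le\EE[M_0]/z$ for $z>0$. The second \citep{H63} says that $\PP[\hat\mu_{k,s}>\mu_k+h]\le e^{-2sh^2}$ for $h>0$. Summing it over $s\geq1$ gives
\begin{equation}\label{eq:D}
\EE[D_k]\le\frac1{2h^2},\qquad\text{where } D_k=\#\{s:\hat\mu_{k,s}>\mu_k+h\}.
\end{equation}

The function $I(p,\cdot)$ is convex, and
\begin{equation}\label{eq:int}
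I(p,q)=\int_p^q\frac{r-p}{r(1-r)}\,dr\qquad(0\le p\le q\le1).
\end{equation}
In this range, $I(p,q)$ therefore increases with $q$, decreases with $p$, and is at least $2(q-p)^2$. Monotonicity shows that a low empirical reward and a high index imply a small count:
\begin{equation}\label{eq:count}
p\le y<q\le F(p,s,l)\quad\Longrightarrow\quad s\le f(l)/I(y,q).
\end{equation}
Indeed, this is trivial for $s=0$, and otherwise $sI(y,q)\le sI(p,F(p,s,l))=f(l)$.

\subsection{Proof of Lemma~\ref{lem:index}}

If $m=1$, the index is always $1$, and $\Lambda=S=h^{-2}$ will do. Let $m<1$. For $r\in(0,1)$, define
\[
Z_s(r)=e^{s[I(p_s,m)-I(p_s,r)]}=\prod_{i=1}^s\Big(\frac rm\Big)^{Y_i}\Big(\frac{1-r}{1-m}\Big)^{1-Y_i}.
\]
By the AM--GM inequality, the $i$-th factor is at most $Y_i\frac rm+(1-Y_i)\frac{1-r}{1-m}$, which has mean $1$. Hence
\[
M_s=Z_s(x)+\int_0^1Z_s(r)\,dr
\]
is a nonnegative supermartingale with $M_0=2$. By Ville's inequality, the positive variable $U=\log\sup_{s\ge0}M_s$ satisfies $\PP[U>u]\le2e^{-u}$. Set
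\[
\Lambda=\max\big\{h^{-2},\,(e^U/h)^{1/(1+h)}\big\},\qquad S=\frac{5U}{4h^2}.
\]
Then $\EE[S]\le3/h^2$ because $\EE[U]\le2$, and
\[
\EE[\Lambda]\le\frac1{h^2}+\int_1^\infty\frac{2\,dz}{h\,z^{1+h}}=\frac3{h^2}.
\]
Fix $l>\Lambda$. Both claims are immediate if $s=0$ or $p_s>x$, so let $s\ge1$ and $p=p_s\le x$.

\medskip\noindent
\underline{Proof of (i).} The convex function $I(p,\cdot)$ vanishes at $p$, and its increment over $[p,p+h]$ is at most its increment over $[x+h,m]$. So for every $r\in(p,p+h)$,
\[
I(p,m)-I(p,r)\ge I(p,x+h)\ge(1+h)I(p,x).
\]
The last step is convexity again: $I(p,x)\le\frac{x-p}{x-p+h}I(p,x+h)$, and $x-p\le1$. Integrating $Z_s(r)$ over these $r$ gives $e^U\ge h\,e^{(1+h)sI(p,x)}$. Thus
\begin{equation}\label{eq:W}
sI(p,x)\le\frac{U+\log(1/h)}{1+h}\le\log\Lambda\le f(l),
\end{equation}
which shows that $q\ge x$.

\medskip\noindent
\underline{Proof of (ii).} Let $p\le y$. By \eqref{eq:int},
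\[
U\ge\log Z_s(x)=\int_x^m\frac{s(r-p)}{r(1-r)}\,dr\ge8h\,s(x-p).
\]
For $r\ge x$, the ratio $(r-p)/(r-y)$ is largest at $r=x$, where it equals $(x-p)/h$. So $s(r-p)\le\frac U{8h^2}(r-y)$ for these $r$. With \eqref{eq:int} and \eqref{eq:W}, this gives
\[
f(l)=sI(p,x)+\int_x^q\frac{s(r-p)}{r(1-r)}\,dr\le\log\frac1h+U+\frac U{8h^2}I(y,q).
\]
Now $\log(1/h)\le f(l)/2$ because $l>h^{-2}$, and $U\le\frac U{2h^2}I(y,q)$ because $q-y\ge h$. Therefore $f(l)/2\le\frac{5U}{8h^2}I(y,q)$, which is (ii). \ep

\section{Proofs for stationary environments}\label{app:main}

Only rounds $1,\dots,T$ are considered. We use repeatedly that rounds with the same leader have distinct clocks, and that an arm is selected at most once at each value of its count. Since $\Lambda\ge h^{-2}\ge9$ in Lemma~\ref{lem:index}, the choice made at clock $2$ plays no role.

\subsection{Proof of Theorem~\ref{th:main}}

The following bound is proved in Section~\ref{app:leader}.

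\begin{theorem}\label{th:leader}
For every $k\ne k^\star$ and every $T$, we have $\EE[l_k(T)]\le160(\gamma+1)/\Delta^2$.
\end{theorem}

Arm $k$ can be selected only when the leader belongs to $N(k)$, which has at most $\gamma+1$ elements. So the expected number of selections of $k$ under suboptimal leaders is at most $C_3/\Delta^2$. If $(k,k^\star)\notin E$, there are no other selections, and we are done.

Now let $(k,k^\star)\in E$ and $0<h<(\mu^\star-\mu_k)/3$, and apply Lemma~\ref{lem:index} to arm $k^\star$. Put $q=\mu^\star-2h$ if $\mu^\star<1$. Put $q=1$ if $\mu^\star=1$, in which case the index of $k^\star$ is always $1$. In both cases $q>\mu_k+h$, and the index of $k^\star$ is at least $q$ whenever the clock exceeds $\Lambda$. The rounds in which $k^\star$ leads and $k$ is selected are free, and they are of three kinds.
\begin{itemize}
\item The clock is at most $\Lambda$. There are at most $\Lambda$ such rounds.
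\item The empirical reward of $k$ exceeds $\mu_k+h$. There are at most $D_k$ such rounds.
\item Neither holds. The index of $k$ is at least that of $k^\star$, hence at least $q$. By \eqref{eq:count}, the count of $k$ is at most $f(T)/I(\mu_k+h,q)$. There are at most $1+f(T)/I(\mu_k+h,q)$ such rounds.
\end{itemize}
Since $1+\EE[\Lambda]+\EE[D_k]\le4/h^2$ by \eqref{eq:D}, we obtain
\[
\EE[t_k(T)]\le\frac{f(T)}{I(\mu_k+h,q)}+\frac4{h^2}+\frac{C_3}{\Delta^2}.
\]
Choose $h$ so small that $1/I(\mu_k+h,q)\le(1+\epsilon)/I(\mu_k,\mu^\star)$. This is possible by continuity if $\mu^\star<1$, and both sides vanish if $\mu^\star=1$. The theorem follows with $A=4/h^2+C_3/\Delta^2$. \ep

\subsection{Proof of Theorem~\ref{th:leader}}\label{app:leader}

Let $h=\Delta/4$, and let $k'$ be a neighbor of $k$ with $\mu_{k'}\ge\mu_k+4h$. Apply Lemma~\ref{lem:index} to arm $k'$, so that $y=\mu_{k'}-3h\ge\mu_k+h$. The free rounds led by $k$ are of three kinds.
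\begin{itemize}
\item The clock $l$ is at most $\Lambda$. There are at most $\Lambda$ such rounds.
\item The empirical reward of $k$ exceeds $y$. The count of $k$ then takes one of at most $D_k$ values. Every forced round led by $k$ increases this count, so each value occurs in at most $\gamma$ free rounds led by $k$. There are at most $\gamma D_k$ such rounds.
\item Neither holds. Since $k$ leads, every empirical reward is at most $y$. By the lemma, the index $q$ of $k'$ satisfies $q>y$ and $f(l)/I(y,q)\le S$. The selected arm has index at least $q$, so its count is at most $S$ by \eqref{eq:count}. This arm belongs to $N(k)$, so there are at most $(\gamma+1)(S+1)$ such rounds.
\end{itemize}
Among the rounds led by $k$, each forced round except the first comes just after a free one. Hence
\[
l_k(T)\le1+2\big[\Lambda+\gamma D_k+(\gamma+1)(S+1)\big].
\]
Taking expectations, and using $\gamma\ge1$ and $h\le1/4$, we get
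\[
\EE[l_k(T)]\le\frac{7\gamma+12}{h^2}+2\gamma+3\le\frac{10(\gamma+1)}{h^2}=\frac{160(\gamma+1)}{\Delta^2}.
\]
\ep

\section{Dependence of the constants}\label{app:const}

The two examples below are not used in the proofs. They show that $C_2$ and $C_3$ cannot be absolute constants.

\medskip\noindent
\underline{$C_2$ depends on the means.} Take two Bernoulli arms $k$ and $k^\star$ with $\mu^\star=1$, and resolve all ties and arbitrary choices in favor of $k$. Then $k$ is selected until it first returns $0$. For fixed $T$, it follows that $\EE[t_k(T)]\to T$ as $\mu_k\to1$, while the leading term of the bound is zero.

\medskip\noindent
\underline{$C_3$ depends on $\gamma$.} Take a path $j,j',k^\star$ with constant rewards $1/2$, $3/4$, $1$. Attach to $j$ a set of $\gamma-1\geq1$ leaves whose rewards are $0$ or $3/5$ with equal probability. Then $\Delta=1/5$, and $j$ is not a neighbor of $k^\star$. Let $j$ be the first leader, and resolve all ties and arbitrary choices against $j'$. An untried leaf has index $1$, so $j'$ is not selected while such a leaf remains. By Theorem~\ref{th:leader}, $k^\star$ almost surely leads at some point, which requires $j'$ to have been selected. So every leaf is tried, and its first trial occurs in a round led by $j$.

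Fix $b$, and suppose that the first $n$ rewards of some leaf all equal $3/5$. This leaf leads in the $n$ rounds after its first trial, with clocks $1,\dots,n$, and only it and $j$ can be selected in those rounds. Suppose that $j$ is selected at most $b$ times in all. In the second half of these rounds, the leaf has count at least $n/2-b$. As $n\to\infty$, its index there tends to $3/5$ and that of $j$ tends to $1$, uniformly in $\gamma$. For $n$ large, $j$ is then selected in every free round of this second half, that is, at least $n/4-1>b$ times. This is a contradiction. For such a fixed $n$, a leaf of this kind exists with probability tending to $1$ as $\gamma\to\infty$. Since $b$ is arbitrary, $\sup_T\EE[t_j(T)]\to\infty$ as $\gamma\to\infty$.

\end{document}
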